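\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\tX}{\mathcal X}
\newcommand{\tY}{\mathcal Y}
\newcommand{\tG}{\mathcal G}
\newcommand{\tL}{\mathcal L}
\newcommand{\tE}{\mathcal E}
\newcommand{\setK}{\mathcal K}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fS}{\mathfrak S}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Top}{Top}

\title{\bf The Price of Peculiarity: Optimal Recovery in Personalized Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
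\maketitle

\begin{abstract}
Personalized Tucker decomposition models tensors from many sources as a shared global component plus local components that are orthogonal to it in some modes. We determine how well the global factors can be recovered when the local components are arbitrary in size and rank. The answer depends on the number of orthogonal modes. With one, recovery is NP-hard even without noise. With two, we find the minimax rate, which exceeds the rate for data without local components by a term proportional to the local rank. With three, that term vanishes. For fixed global ranks, a polynomial-time algorithm attains both rates. It returns a list of candidates, and the shared component can be selected from the list when the local subspaces are misaligned. Each source may be far too weak to be decomposed on its own.
\end{abstract}

\noindent{\it Keywords:} Tucker decomposition, Personalization, Mode orthogonality, Minimax rate

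\section{Introduction}

Tensor data are often collected from many sensors, sites or clients. Some patterns are common to all of these sources and others belong to only one. \citet{hu2023} proposed personalized Tucker decomposition (\texttt{perTucker}) to tell the two apart. Each source is modeled as a global Tucker component with shared factors, plus a local Tucker component, plus noise. They showed that the two components are orthogonal for all cores exactly when their factors are orthogonal in at least one mode. The set $\setK$ of orthogonal modes is left to the user.

Their theory shows that the steps of a block coordinate method become small when $|\setK|\ge2$. It does not show that the global factors are recovered, and recovery needs a different method. For $|\setK|\ge2$, their proof identifies the global update with a proximal step on the ordinary Tucker loss of the pooled data. That loss favors the strongest component, whether or not it is shared. For the $N$ matrices $e_1e_1^\top+a\,e_{n+1}e_{n+1}^\top$, $n=1,\ldots,N$, its rank-one minimizers are local as soon as $a^2>N$. The other natural strategy is to decompose each source and compare the results. It requires every source to be strong, so it is unavailable when pooling matters most.

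We ask how much is lost, in accuracy and in required signal strength, because local components are present. Let $r_G$ be the optimal squared subspace error for pooled data with no local components, and let $l$ be the local rank. With $r_G$ and $r_L$ given in \eqref{eq:rates}, our answer is as follows.
\begin{center}
\begin{tabular}{ccc}
\hline
Orthogonal modes & Computation & Minimax squared error\\ \hline
one & NP-hard without noise & factors may be unidentifiable\\
two & polynomial time & $r_G+l\,r_L$\\
three or more & polynomial time & $r_G$\\ \hline
\end{tabular}
\end{center}
The upper and lower bounds match up to constants that do not depend on the local components. These components may be arbitrarily strong, buried in the noise, or anywhere in between, and they need have no decomposition of their own.

The method rests on the fact that a second orthogonal mode makes the constraint on the global projectors \emph{linear}. Three difficulties remain. The noise in the linear equations grows with the local components, which we handle by a relative error bound that is uniform in the signal. The equations may have many other approximate solutions and no spectral gap, which we handle by clipping at a sequence of scales. Finally, a preliminary estimate lets local signal leak into the global one. We show that only the equivalent of $O(l)$ directions of its error contribute to the resulting bias.

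Sec.~\ref{sec:lit} reviews related work. Sec.~\ref{sec:model} gives the model, the algorithm and the results, and Sec.~\ref{sec:conc} discusses their limits. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

For matrices, shared and individual subspaces are modeled by JIVE \citep{lock2013} and personalized PCA \citep{shi2024}. The latter introduced the misalignment condition used below. \citet{yang2025} and \citet{li2025} analyze two-stage spectral estimators, and \citet{song2026} obtain the minimax rate for two views. These methods first estimate the signal space of each source. \citet{agterberg2026} gives statistical and computational limits for pooling matrices whose subspace is entirely shared.

For a single low-rank tensor, \citet{zhang2018} show that higher-order orthogonal iteration (HOOI) \citep{delathauwer2000} is optimal. For an $I\times I\times I$ tensor it needs a signal-to-noise ratio of order $I^{3/4}$, and under a hypergraphic planted clique hypothesis this exponent cannot be lowered in polynomial time. The closest multi-source result is that of \citet{chen2024}. Their core may couple common and individual factors. However, the common factors must be the leading singular vectors in every source, and each source needs an accurate initial estimate. \citet{borsoi2024} prove uniqueness for a personalized CP model. \citet{auddy2020,auddy2025} give eigengap-free guarantees for tensors that are entirely orthogonally decomposable, and they identify initialization as the bottleneck. Our three-mode result is also eigengap-free, but it concerns one Tucker block next to an arbitrary remainder. We know of no earlier minimax theory for the \texttt{perTucker} model.

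Several of our tools have earlier sources. \citet{maehara2011} use approximately commuting matrices for joint block diagonalization. Rounding by random contraction and spectral clipping come from \citet{ma2016} and \citet{schramm2017}. We also use Gaussian data splitting \citep{leiner2021} and a form of the leave-one-out method \citep{chen2021}. Our lower bound uses Gaussian mixtures as in \citet{cai2018}. Its device of rotating a shared direction against a hidden individual one appears for two matrices in \citet{song2026}. The hardness result is a short reduction of the kind known for minimum-rank problems \citep{buss1999}.

\section{Model Development}\label{sec:model}

\subsection{Preliminary}

We write $\times_k$ for the mode-$k$ product and $\tX_{(k)}$ for the mode-$k$ unfolding. The operator and Frobenius norms are $\norm\cdot$ and $\norm\cdot_F$. The latter is also used for tensors, tuples of matrices and linear maps. We put $[A,B]=AB-BA$ and $P^\perp=I-P$. The subspace error between orthonormal matrices is $\varrho(\hat U,U)=\norm{\hat U\hat U^\top-UU^\top}_F^2$.

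\subsection{Motivation \& formulation}

Let $K\ge2$. Source $n=1,\ldots,N$ provides an $I_1\times\cdots\times I_K\times s_n$ tensor
\begin{equation}\label{eq:model}
\tY_n=\underbrace{\mathcal C_{G,n}\times_1U_1\cdots\times_KU_K}_{\tG_n}
+\underbrace{\mathcal C_{L,n}\times_1V_{n,1}\cdots\times_KV_{n,K}}_{\tL_n}+\tE_n .
\end{equation}
The factors $U_k$ and $V_{n,k}$ have $g_k$ and $l_{n,k}$ orthonormal columns, and $U_k^\top V_{n,k}=0$ for $k\in\setK$. The cores are deterministic. The noise entries are independent $N(0,\sigma^2)$. Concatenating along the sample mode gives $\tY=\tX+\tE$ with $\tX=\tG+\tL$. Except in Sec.~\ref{sec:one}, we assume $\{1,2\}\subseteq\setK$. Set
\[
s=\sum_ns_n,\qquad d=\sum_kI_k\ge3,\qquad m=sI_3\cdots I_K,\qquad l=\max_n\min(l_{n,1},l_{n,2}).
\]

Fixing all indices but the first two cuts $\tX$ into $m$ slices $\tX[i]\in\mathbb R^{I_1\times I_2}$. Put
\[
X_i=\begin{pmatrix}0&\tX[i]\\ \tX[i]^\top&0\end{pmatrix},
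\]
and define $Y_i,G_i,L_i,Z_i$ in the same way from $\tY,\tG,\tL,\tE$. We write $i\in n$ if slice $i$ comes from source $n$. Let $\fA$ be the space of block-diagonal matrices with blocks of sizes $I_1$ and $I_2$, and let $\fS$ be its symmetric part. Let $P_k=U_kU_k^\top$, $P=\diag(P_1,P_2)$ and $g=g_1+g_2$. Orthogonality in modes 1 and 2 gives $G_i=PX_iP$ and $L_i=P^\perp X_iP^\perp$. Hence $P$ solves the linear equation
\[
T_XP=0,\qquad\text{where}\quad T_XA=([X_i,A])_{i\le m}\quad\text{for }A\in\fA .
\]

\begin{assumption}[Global signal]\label{a:signal}
For every $k$, the $g_k$-th singular value of $\tG_{(k)}$ is at least $\lambda$. Also $\norm\tG_F\le\kappa\lambda$.
\end{assumption}

\begin{assumption}[Separation]\label{a:sep}
For some $0<\gamma\le\lambda$ and all $E\in P^\perp\fA P$,
\[
\norm{T_XE}_F^2=\sum_i\norm{L_iE-EG_i}_F^2\ge\gamma^2\norm E_F^2 .
\]
\end{assumption}

The number $\gamma$ is the separation of \citet{stewart1973}, taken for a family of matrices. Some condition of this kind is necessary. If $T_XE=0$ with $E\ne0$, the rotations $\exp(t(E-E^\top))$ fix the signal and move $P$ through a continuum of valid decompositions. We call the components \emph{decorrelated} if $\sum_iL_i\otimes G_i=0$.

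\begin{proposition}\label{prop:sep}
\begin{enumerate}
\item[(a)] If $|\setK|\ge3$, the components are decorrelated. For decorrelated components, Assumption~\ref{a:signal} implies Assumption~\ref{a:sep} with $\gamma=\lambda$.
\item[(b)] Suppose that the $g_k$-th singular value of $(\tG_n)_{(k)}$ is at least $\lambda_0$ for all $n,k$, and that
\begin{equation}\label{eq:misalign}
\Big\|\frac1N\sum_nV_{n,k}V_{n,k}^\top\Big\|\le1-\theta,\qquad k=1,2 .
\end{equation}
Then one may take $\lambda^2=N\lambda_0^2$ and $\gamma^2=\theta\lambda^2$.
\end{enumerate}
\end{proposition}

Throughout, $\eta\in(0,1)$ is a failure probability. Constants $b,c,C$ depend only on $K$, $\max_kg_k$, $\kappa$ and $\eta$, and $c,C$ may change from line to line.

\subsection{Recovery algorithm}

For $\tau>0$ define two operators on $\fA$, both of which preserve $\fS$:
\begin{equation}\label{eq:hatH}
\hat H=T_Y^*T_Y-\E\,T_Z^*T_Z+\tau,\qquad \hat R=\tau\hat H^{-1}.
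\end{equation}
The expectation depends only on $\sigma$ and the dimensions. We set $\hat R=0$ if $\hat H$ is singular. Without noise, $\hat R$ fixes $P$ and shrinks the matrices that mix global and local directions.

For $B\in\fS$, let $\Top(B)\in\fS$ project onto the leading $g_1$ and $g_2$ eigenvectors of the two blocks of $B$. For a linear map $\Phi:\fS\to\fS$, put $\Sigma(\Phi)=\sum_j(\Phi O_j)^2$, where $\{O_j\}$ is an orthonormal basis of $\fS$. Equivalently, $\Sigma(\Phi)=\E(\Phi\Gamma)^2$ for a standard Gaussian element $\Gamma$ of $\fS$.

To \emph{split} $\tY$ into $q$ copies, draw independent tensors $\mathcal W_1,\ldots,\mathcal W_q$ distributed as $\tE$, with average $\bar{\mathcal W}$, and form $\tY+\sqrt q(\mathcal W_t-\bar{\mathcal W})$. Computing covariances shows that these are independent observations of $\tX$ with noise variance $q\sigma^2$.

Algorithm~\ref{alg} has three stages. Stage I searches for a \emph{warm start}, meaning a matrix $B\in\fS$ with $\norm{B-P}_F\le10^{-3}$. Stage II turns it into a projector that removes almost all local signal, however strong. Stage III estimates the factors from the projected data.

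\begin{algorithm}[ht]
\small
\caption{Recovery of the global factors}\label{alg}
\KwIn{$\tY$, ranks $g_k$, and $\sigma,\lambda,\gamma$}
Set $t_1=\lceil\log_2d\rceil$, $t_2=\lceil10\log(\lambda/\sigma)\rceil$, $b_t=2^{t_1-t}b$ and $\Phi_0=\mathrm{Id}$\;
\textbf{Stage I.} Split $\tY$ into $t_1$ copies\;
\For{$t=1,\ldots,t_1$}{
Form $\hat R_t$ from copy $t$ with $\tau=c\gamma^2/t_1$, and put $\Phi_t'=\hat R_t\Phi_{t-1}$\;
Let $M_t$ be the spectral projector of $\Sigma(\Phi_t')$ for the eigenvalues at most $b_t^2$\;
Define $\Phi_tA=M_t(\Phi_t'A)M_t$\;
}
List $\Top(\Phi_{t_1}\Gamma)$ for $\lceil d^C\rceil$ independent standard Gaussians $\Gamma\in\fS$\;
\For{each $B$ in the list}{
\textbf{Stage II.} Form $\hat R$ from $\tY$ with $\tau=\gamma^2$. Repeat $B\leftarrow\Top(\hat RB)$ for $t_2$ steps, and write the result as $\tilde P=\diag(\tilde U_1\tilde U_1^\top,\tilde U_2\tilde U_2^\top)$\;
\textbf{Stage III.} Put $\tY'=\tY\times_2\tilde U_2^\top$. For $k\in\{1,3,\ldots,K\}$, let $\hat U_k$ hold the leading $g_k$ left singular vectors of $\tY'_{(k)}$\;
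For $t_2$ sweeps, replace these $\hat U_k$ simultaneously by the leading $g_k$ left singular vectors of $(\tY'\times_{j\le K,\,j\ne2,k}\hat U_j^\top)_{(k)}$\;
Obtain $\hat U_2$ from a second run of Stage III with modes 1 and 2 exchanged\;
}
\end{algorithm}

Counting arithmetic operations and eigendecompositions, the running time is polynomial in $d$, $m$ and $\log(\lambda/\sigma)$. We estimate the global component by
\[
\hat\tG=\tY\times_2\big(\hat U_2(\tilde U_2^\top\hat U_2)^{-1}\tilde U_2^\top\big)\times_{k\le K,\,k\ne2}\hat U_k\hat U_k^\top .
\]

\subsection{Statistical analysis of Algorithm~\ref{alg}}

Define
\begin{equation}\label{eq:rates}
r_G=\frac{\sigma^2d}{\lambda^2}+\frac{\sigma^4sd}{\lambda^4},\qquad
r_L=\frac{\sigma^2}{\gamma^2}+\frac{\sigma^4md}{\gamma^4}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:signal} and~\ref{a:sep} hold, and suppose
\begin{equation}\label{eq:snr}
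\gamma^2\ge C\sigma^2d\sqrt m\,\log^5d .
\end{equation}
Put $r=r_G$ if the components are decorrelated, and $r=r_G+l\,r_L$ otherwise. With probability at least $1-\eta$, both of the following hold.
\begin{enumerate}
\item[(a)] The list from Stage I contains a warm start.
\item[(b)] From every warm start, Stages II and III give
\[
\max_k\varrho(\hat U_k,U_k)\le Cr,\qquad \norm{\hat\tG-\tG}_F^2\le C(\lambda^2r+\sigma^2s).
\]
\end{enumerate}
\end{theorem}

The second bound also controls the error of $\tY-\hat\tG$ as an estimate of the purely local data $\tL+\tE$. The next theorem shows that the subspace rates are optimal, already for global rank one.

\begin{theorem}\label{thm:lower}
Let $I_k=I\ge60$ and $g_k=1$ for all $k$. Let $m\ge2$, $\kappa=60$, $1\le l\le I$ and $0<\gamma\le\lambda$. For every estimator, even one that is given a warm start, there is an instance of \eqref{eq:model} with $\setK=\{1,2\}$ and $\max_nl_{n,1}\le l$ that satisfies Assumptions~\ref{a:signal} and~\ref{a:sep} and has
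\[
\Pr\big\{\varrho(\hat U_1,U_1)\ge c\min(1,\ r_G+l\,r_L)\big\}\ge\tfrac14 .
\]
With $r_G$ in place of $r_G+l\,r_L$, this holds for an instance with $\tL=0$.
\end{theorem}

These theorems have three consequences.

First, with three orthogonal modes the local components do not affect the rate at all. For one tensor with $K$ modes of size $I$, condition \eqref{eq:snr} reads $\lambda/\sigma\ge CI^{K/4}\log^{5/2}I$. Up to the logarithm, this is what HOOI needs when there is no local component.

Second, with two orthogonal modes the local components enter only through $l$ and $\gamma$. For images we have $K=2$ and $m=s$. If $\gamma\asymp\lambda$, the rate becomes $\sigma^2d/\lambda^2+l\sigma^4sd/\lambda^4$, so local components of bounded rank cost only a constant factor.

Third, when $l\asymp d$, Theorem~\ref{thm:lower} shows that \eqref{eq:snr} is necessary for consistency up to its logarithm, whatever the running time.

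\subsection{Selecting the shared component}

A list cannot be avoided under Assumptions~\ref{a:signal} and~\ref{a:sep} alone. Any $g_1$ terms of $\lambda\sum_{j\le I}e_j^{\otimes3}$ form a valid global component, which gives $\binom I{g_1}$ answers. The shared component is distinguished by its presence in every source.

In the setting of Proposition~\ref{prop:sep}(b), split $\tY$ into two copies. Run Stages I and II on the first copy to obtain a list of projectors $Q$. Using the second copy, say that source $n$ \emph{supports} $Q$ if
\[
\sum_{i\in n}\big\{(QY_iQ)^2-\E(QZ_iQ)^2\big\}\succeq\tfrac12\lambda_0^2Q ,
\]
where $Q$ is held fixed in the expectation. Among the projectors with at least $(1-\theta/2)N$ supporters, select one that minimizes $\langle Q,\hat HQ\rangle$. Here $\hat H$ is formed from the second copy with $\tau=\gamma^2$. Finally, run Stages II and III on $\tY$ from the selected projector.

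\begin{theorem}\label{thm:select}
Assume the conditions of Proposition~\ref{prop:sep}(b) and $\norm\tG_F\le\kappa\sqrt N\lambda_0$. Suppose that \eqref{eq:snr} holds with $\gamma^2=\theta N\lambda_0^2$, and that
\begin{equation}\label{eq:source}
\lambda_0^2\ge C\sigma^2\sqrt{s_nI_3\cdots I_K}\,\log(Nd)\qquad\text{for all }n .
\end{equation}
With probability at least $1-\eta$, the single estimate just described satisfies the bounds of Theorem~\ref{thm:upper}(b).
\end{theorem}

For example, let each source hold one $I\times I$ image. The SVD of one image is informative only when $\lambda_0^2$ is at least of order $\sigma^2I$. Condition \eqref{eq:source} asks only for $\lambda_0^2\ge C\sigma^2\log(NI)$. Once $N$ is large enough for \eqref{eq:snr}, the squared error is at most
\[
\frac CN\Big\{\frac{\sigma^2}{\lambda_0^2}\Big(I+\frac l\theta\Big)+\frac{\sigma^4\,l\,I}{\lambda_0^4\theta^2}\Big\}.
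\]

\subsection{A single orthogonal mode}\label{sec:one}

Suppose $\setK=\{1\}$. Even a rank-one signal $\tX$ with no local part is then ambiguous. For any unit $u$, the identity $\tX=\tX\times_1uu^\top+\tX\times_1(I-uu^\top)$ is a valid decomposition. Excluding such continua does not restore an analogue of Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:hard}
Let $K=2$, $\setK=\{1\}$, $g_1=g_2=s_n=1$ and $\sigma=0$, with no bound on the local ranks. It is NP-hard to decide whether rational data have a decomposition \eqref{eq:model} with $\tG\ne0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm outputs, with probability at least $1/2$ on every such decomposable input, a list containing a vector within $1/(2\sqrt{I_2})$ of a valid $U_2$. Both claims hold for inputs that have only finitely many such decompositions, each with equal global strength in all sources.
\end{proposition}

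\section{Conclusion}\label{sec:conc}

One orthogonal mode makes the global and local components orthogonal. A second makes the global component efficiently recoverable next to arbitrary local components. A third removes their statistical cost.

The results have limits. The global ranks and $\kappa$ are treated as constants. The exponent in the running time of Stage I is large, and we make no claim of practical speed. We assume Gaussian noise and known $\sigma$, $\lambda$ and $\gamma$. The class in Theorem~\ref{thm:lower} bounds the local rank in one mode only, and for $K\ge3$ a bound in every mode might permit a smaller rate. Proposition~\ref{prop:hard} uses unbounded local ranks, so it leaves open what can be done with one orthogonal mode and small, known local ranks.

\appendix

\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

(a) The sum over $i$ includes a sum over the index of the third orthogonal mode. Along that mode every fiber of $\tL$ is orthogonal to every fiber of $\tG$, so $\sum_iL_i\otimes G_i=0$. For decorrelated components the cross term in Assumption~\ref{a:sep} vanishes. The claim follows from
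$\sum_iG_i^2=\diag(\tG_{(1)}\tG_{(1)}^\top,\tG_{(2)}\tG_{(2)}^\top)\succeq\lambda^2P$.

(b) Gram matrices add over sources, which gives $\lambda$. Define the projectors
\[
\Pi_n=P^\perp-\diag(V_{n,1}V_{n,1}^\top,V_{n,2}V_{n,2}^\top).
\]
They satisfy $\Pi_nL_i=\Pi_nX_i=0$ for $i\in n$, and $\sum_n\Pi_n\succeq\theta NP^\perp$. Therefore
\[
\norm{T_XE}_F^2\ge\sum_n\sum_{i\in n}\norm{\Pi_nEG_i}_F^2\ge\lambda_0^2\sum_n\norm{\Pi_nE}_F^2\ge\theta N\lambda_0^2\norm E_F^2 .
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following bound of \citet{tropp2012}. If $S$ is a Gaussian or Rademacher series of $p\times p$ matrices and $v^2=\max(\norm{\E SS^*},\norm{\E S^*S})$, then
\begin{equation}\label{eq:tropp}
\Pr(\norm S\ge x)\le2p\,e^{-x^2/2v^2},\qquad\text{and hence}\quad\E\norm S\le Cv\sqrt{\log2p}.
\end{equation}

For a given $\tau$, put $H=T_X^*T_X+\tau$, $R=\tau H^{-1}$ and
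\[
\norm A_\tau^2=\frac{\langle A,HA\rangle}\tau=\norm A_F^2+\frac{\norm{T_XA}_F^2}\tau,\qquad
\zeta^2=\frac{\sigma^2}\tau+\frac{\sigma^4md}{\tau^2}.
\]
Let $\hat H^0,\hat R^0$ be defined by \eqref{eq:hatH} with the noise $Z_i$ replaced everywhere by $Z_i^0=P^\perp Z_iP^\perp$. Let $\varepsilon=\norm{H^{-1/2}(\hat H-H)H^{-1/2}}$, define $\varepsilon^0$ likewise from $\hat H^0$, and put $\bar\varepsilon=\max(\varepsilon,\varepsilon^0)$. Three facts follow directly from the definitions.
\begin{enumerate}
\item[(F1)] $T_X(AB)=(T_XA)B+A\,T_XB$, so $\norm{AB}_\tau\le2\norm A_\tau\norm B_\tau$. Left and right multiplication by $P$ commute with $T_X$, $H$ and $\hat H^0$. Also $RP=P$.
\item[(F2)] $\norm{RA}_\tau\le\norm A_F$. If $\varepsilon\le1/2$, then $\norm{(\hat R-R)A}_\tau\le2\varepsilon\norm A_F$. The same holds for $\hat R^0$ and $\varepsilon^0$.
\item[(F3)] $T_X(A^\top)=-(T_XA)^\top$, and $H\succeq\gamma^2+\tau$ on $P^\perp\fA P$ and on $P\fA P^\perp$.
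\end{enumerate}

The next two lemmas are proved in Appendix~\ref{app:aux}. Neither depends on the size of $\tL$.

\begin{lemma}\label{lem:rel}
$\E\bar\varepsilon\le C\zeta\sqrt{d\log d}$.
\end{lemma}

\begin{lemma}\label{lem:clean}
Let $\Phi:\fS\to\fS$ be a fixed linear map with $\norm\Phi\le2$ and $\Sigma(\Phi)\preceq v^2I$. Then
\[
\E\Big[\mathbf 1_{\bar\varepsilon\le1/2}\sqrt{\tr P\Sigma(\hat R\Phi)}\Big]\le C+C\Big(\frac\tau{\gamma^2}+\zeta\sqrt d\Big)v .
\]
\end{lemma}

\subsection{Stage I}

Here the noise variance is $t_1\sigma^2$ and $\tau=c\gamma^2/t_1$. For fixed $c$, condition \eqref{eq:snr} makes $t_1\zeta\sqrt{d\log d}$ smaller than any prescribed constant. Let $\bar\varepsilon_t$ refer to copy $t$, and let $\Omega$ be the event $\sum_t\bar\varepsilon_t\le1/4$. By Lemma~\ref{lem:rel} and Markov's inequality, $\Pr(\Omega^c)\le\eta/8$. On $\Omega$, (F2) gives $\norm{\Phi_t}\le\prod_j(1+2\bar\varepsilon_j)\le2$ for all $t$.

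We have $\Sigma(\Phi_0)\preceq dI\preceq b_0^2I$ for $b\ge1$. For $t\ge1$,
\[
\Sigma(\Phi_t)\preceq M_t\Sigma(\Phi_t')M_t\preceq b_t^2I,\qquad
\norm{M_t^\perp P}_F^2\le b_t^{-2}\tr P\Sigma(\Phi_t').
\]
Since $RP=P$ and $\norm R\le1$, on $\Omega$ we have
\begin{align*}
\norm{\Phi_tP-P}_F&\le\norm{\Phi_t'P-P}_F+2\norm{M_t^\perp P}_F\\
&\le\norm{\Phi_{t-1}P-P}_F+4\sqrt g\,\bar\varepsilon_t+\frac2{b_t}\sqrt{\tr P\Sigma(\hat R_t\Phi_{t-1})}.
\end{align*}
The map $\Phi_{t-1}$ is independent of copy $t$, and $\Omega\subseteq\{\norm{\Phi_{t-1}}\le2\}\cap\{\bar\varepsilon_t\le1/2\}$. So Lemma~\ref{lem:clean} applies conditionally, with $v=b_{t-1}=2b_t$. Write $\Phi=\Phi_{t_1}$. Summing over $t$ and using $\sum_t1/b_t\le2/b$,
\[
\E\big[\mathbf 1_\Omega\norm{\Phi P-P}_F\big]\le C\big(1/b+c+t_1\zeta\sqrt{d\log d}\big),
\]
where this $C$ depends only on $g$. Fix a small $\delta>0$. Take $b$ large, $c$ small, and then the constant in \eqref{eq:snr} large. Then $\norm{\Phi P-P}_F\le\delta$ with probability at least $1-\eta/4$.

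Condition on such a $\Phi$. Write $\Gamma=\xi P/\sqrt g+\Gamma'$, where $\xi\sim N(0,1)$ is independent of $\Gamma'$. We have $\E(\Phi\Gamma')^2\preceq\Sigma(\Phi)\preceq b^2I$. By \eqref{eq:tropp}, $\norm{\Phi\Gamma'}\le b\sqrt{2\log4d}$ with probability at least $1/2$. Independently, $\xi\ge\delta^{-1}b\sqrt{2g\log4d}$ with probability at least $d^{-C}$. When both occur,
\[
\norm{(\sqrt g/\xi)\,\Phi\Gamma-P}\le2\delta .
\]
By the Davis--Kahan theorem, $\Top(\Phi\Gamma)$ is then a warm start if $\delta$ is small in terms of $g$. With polynomially many draws, the probability that none succeeds is at most $\eta/4$. Thus (a) holds with probability at least $1-\eta/2$.

\subsection{Stage II}

From now on the noise variance is $\sigma^2$ and $\tau=\gamma^2$, so that $\zeta^2=r_L$. Fix a small constant $\varepsilon_*$. Let $\mathcal O$ be the set of noise tensors with $\varepsilon\le\varepsilon_*$ and $\sum_i\norm{Z_i}^2\le C\sigma^2md$. By Lemma~\ref{lem:rel} and Markov's inequality, $\Pr(\mathcal O^c)\le\eta/6$.

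\begin{lemma}\label{lem:fixed}
On $\mathcal O$, the map $\Theta(B)=\Top(\hat RB)$ sends warm starts to warm starts, and for any two of them
\[
\norm{\Theta(B)-\Theta(B')}_\tau\le0.9\norm{B-B'}_F .
\]
Its unique fixed point $P_*$ among the warm starts satisfies $\norm{P_*-P}_\tau\le30\sqrt g\,\varepsilon_*$.
\end{lemma}

\begin{proof}
For $|z-1|=1/2$, the matrix $S_z=(z-P)^{-1}$ has norm at most 2 and commutes with every $X_i$. For $\Delta\in\fS$ with $\norm\Delta<1/2$,
\[
\Top(P+\Delta)=\sum_{j\ge0}\frac1{2\pi\mathrm i}\oint S_z(\Delta S_z)^j\,dz .
\]
The terms $j=0,1$ are $P$ and $\Delta_{\rm off}=P\Delta P^\perp+P^\perp\Delta P$. By (F1), term $j$ comes from a $j$-linear map of norm at most $4^j$ for $\norm\cdot_\tau$. On the ball $\norm\Delta_\tau\le1/400$, the sum of the terms $j\ge2$ therefore has Lipschitz constant at most $\sum_{j\ge2}j4^j400^{1-j}<1/8$. In particular, $\Top$ is $9/8$-Lipschitz there.

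For a warm start $B$, (F2) gives $\norm{\hat RB-P}_\tau\le10^{-3}+2\varepsilon_*(\sqrt g+1)\le1/400$. By (F3), $\norm{(RA)_{\rm off}}_\tau\le\norm A_F/\sqrt2$. So the Lipschitz constant of $\Theta$ is at most
\[
2^{-1/2}+2\varepsilon_*+(1+2\varepsilon_*)/8\le0.9 .
\]
Also $\norm{\Theta(P)-P}_\tau\le3\sqrt g\,\varepsilon_*\le10^{-4}$. Since $\norm\cdot_F\le\norm\cdot_\tau$, the claims follow from the contraction principle.
\end{proof}

Since $0.9^{t_2}\le\sigma/\lambda$, the output $\tilde P$ from any warm start satisfies
\begin{equation}\label{eq:pilot}
\norm{\tilde P-P_*}_\tau\le\sigma/\lambda,\qquad \norm{\tilde P-P}_\tau\le\delta_*:=30\sqrt g\,\varepsilon_*+\sigma/\lambda .
\end{equation}
We can make $\delta_*$ as small a constant as we wish.

This projector removes almost all local signal. Put $a^2=\sum_i\norm{L_i\tilde P}_F^2$. The identity
\[
L_i\tilde P=P^\perp[X_i,\tilde P]+(P^\perp\tilde P)\tilde P(L_i+G_i)
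\]
gives $a\le\gamma\delta_*+\delta_*(a+\sqrt2\kappa\lambda)$. Hence
\begin{equation}\label{eq:leak}
\norm{\tL\times_k\tilde U_k^\top}_F\le C\delta_*\lambda,\qquad k=1,2 .
\end{equation}

\subsection{The bias caused by the local components}

The error of $P_*$ may have total size $\zeta\sqrt d$. We first show that its size in any fixed direction is only $\zeta$.

\begin{lemma}\label{lem:iso}
Let $\phi$ be a fixed linear functional on $P^\perp\fA P$, with norm $\norm\phi_*$ relative to $\norm\cdot_\tau$. Then $\E[\mathbf 1_{\mathcal O}\,\phi(P^\perp P_*P)^2]\le C\zeta^2\norm\phi_*^2$.
\end{lemma}

\begin{proof}
Take $\tE,\tE'\in\mathcal O$, and mark the objects built from $\tE'$ with a prime. Then
\[
\hat H-\hat H'=T_Y^*T_{Z-Z'}+T_{Z-Z'}^*T_{Y'} .
\]
We have $\norm{T_{Z-Z'}}\le C\norm{\tE-\tE'}_F$. On $\mathcal O$ we have $\norm{T_YH^{-1/2}}\le1+C\sigma\sqrt{md/\tau}$. By the resolvent identity,
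\[
\norm{(\hat R-\hat R')A}_\tau\le4\norm{H^{-1/2}(\hat H-\hat H')H^{-1/2}}\,\norm A_F\le\frac{C\zeta}\sigma\norm{\tE-\tE'}_F\norm A_F .
\]
Lemma~\ref{lem:fixed} and its proof give
\[
\norm{P_*-P_*'}_\tau\le0.9\norm{P_*-P_*'}_\tau+\tfrac98\norm{(\hat R-\hat R')P_*'}_\tau .
\]
So $h(\tE)=\phi(P^\perp P_*P)$ is Lipschitz on $\mathcal O$ with constant $C\zeta\norm\phi_*/\sigma$.

Let $J=2P-I$, and let $\iota$ be the isometry of the noise space given by $Z_i\mapsto JZ_iJ$. It preserves the law of the noise. Because $JX_iJ=X_i$, it also preserves $\mathcal O$, and by uniqueness it changes $P_*$ to $JP_*J$. Thus $h\circ\iota=-h$ on $\mathcal O$. Extend $h$ to a function $\bar h$ on the whole space with the same Lipschitz constant. Then $(\bar h-\bar h\circ\iota)/2$ is another such extension, and it has mean zero. The Gaussian Poincar\'e inequality finishes the proof.
\end{proof}

The bias in Stage III will be $\Psi(\tilde P)$, where $\Psi(A)=\sum_iL_iAG_i=\Psi(P^\perp AP)$. For decorrelated components, $\Psi=0$.

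\begin{lemma}\label{lem:bias}
We have $\norm{\Psi(A)}_F\le C\lambda^2\norm A_\tau$ and $\E[\mathbf 1_{\mathcal O}\norm{\Psi(P_*)}_F^2]\le Cl\lambda^4\zeta^2$.
\end{lemma}

\begin{proof}
Let $S=(\sum_iL_i^2)^{1/2}$, with pseudoinverse $S^+$. For $E\in P^\perp\fA P$,
\[
\norm{SE}_F=\Big(\sum_i\norm{L_iE}_F^2\Big)^{1/2}\le\norm{T_XE}_F+\kappa\lambda\norm E_F\le C\lambda\norm E_\tau .
\]
The first claim now follows from the Cauchy--Schwarz inequality.

Each $L_i$ has rank at most $2l$. So for $w\in\mathbb R^m$ and any matrix $M$,
\[
\Big|\sum_iw_i\tr(L_iS^+M)\Big|\le\sqrt{2l}\sum_i|w_i|\,\norm{L_iS^+M}_F\le\sqrt{2l}\,\norm w\,\norm M_F .
\]
That is, $\norm{\sum_iw_iL_iS^+}_F^2\le2l\norm w^2$. Define $D_{jq}=\sum_i(G_i)_{jq}L_iS^+$. Then $\sum_{j,q}\norm{D_{jq}}_F^2\le4l\kappa^2\lambda^2$. Since $L_i=L_iS^+S$, entry $(p,q)$ of $\Psi(E)$ is
\[
\phi_{pq}(E)=\sum_je_p^\top D_{jq}(SE)e_j .
\]
Therefore $\sum_{p,q}\norm{\phi_{pq}}_*^2\le C\lambda^2\sum_{j,q}\norm{D_{jq}}_F^2\le Cl\lambda^4$. Apply Lemma~\ref{lem:iso} to each $\phi_{pq}$.
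\end{proof}

By Markov's inequality and \eqref{eq:pilot}, after discarding a further event of probability $\eta/6$, every warm start gives
\begin{equation}\label{eq:bias}
\norm{\Psi(\tilde P)}_F\le C\lambda^2\sqrt r .
\end{equation}

\subsection{Stage III}

A prime now denotes multiplication by $\tilde U_2^\top$ in mode 2. By \eqref{eq:leak}, $\norm{\tL'}_F\le C\delta_*\lambda$ and $\norm{\tX'}_F\le C\lambda$. Put $\hat P_j=\hat U_j\hat U_j^\top$. Each estimate of $U_k$ consists of the leading eigenvectors of $\tY'_{(k)}\hat M\tY_{(k)}'^\top$. At initialization $\hat M=I$, and $\tr\hat M\le Cmd$. In a sweep, $\hat M$ is the Kronecker product of the $\hat P_j$, $j\ne2,k$, with identities in mode 2 and the sample mode. Then $\tr\hat M\le Cs$.

With probability at least $1-\eta/6$, simultaneously for all $\tilde U_2$, $k$ and $\hat M$ of these forms, and likewise with modes 1 and 2 exchanged,
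\begin{equation}\label{eq:net}
\begin{aligned}
\norm{\tE'_{(k)}\hat M\tE_{(k)}'^\top-\sigma^2(\tr\hat M)I}&\le C\sigma^2\big((d\tr\hat M)^{1/2}+d\big),\\
\norm{\tX'_{(k)}\hat M\tE_{(k)}'^\top}&\le C\sigma\sqrt d\,\norm{\tX'}_F .
\end{aligned}
\end{equation}
To see this, test against two unit vectors and expand over the columns of $\tilde U_2$ and the $\hat U_j$. There are boundedly many terms. Each is a value of a multilinear form with at most $2K$ arguments, taken from fixed spaces of dimension at most $d$. In the second line one argument is $\tX\times_2v^\top$, which ranges over a fixed space of dimension at most $I_2$ with the Frobenius norm. For fixed unit arguments, the first form is a centered sum of at most $\tr\hat M$ independent products of two $N(0,\sigma^2)$ variables. The second is Gaussian with variance at most $\sigma^2$. The norm of either form is at most twice its maximum over $1/(4K)$-nets, which have $e^{Cd}$ points in total. Bernstein's inequality and a union bound give \eqref{eq:net}.

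Write $G=\tG'_{(k)}$, $L=\tL'_{(k)}$ and $e=\max_{j\ne2}\norm{\hat P_j-P_j}$. At initialization, and in any sweep with $e$ below a small constant, $G\hat MG^\top$ has the same range as $U_k$ and its $g_k$-th eigenvalue is at least $\lambda^2/2$. By \eqref{eq:snr}, \eqref{eq:leak} and \eqref{eq:net}, the matrix
\[
\Lambda=\tY'_{(k)}\hat M\tY_{(k)}'^\top-\sigma^2(\tr\hat M)I
\]
differs from $G\hat MG^\top$ by an arbitrarily small multiple of $\lambda^2$. So $e$ starts small and stays small. Compare $\Lambda$ with its block-diagonal part relative to $P_k$. The Davis--Kahan theorem bounds the new error in mode $k$ by $C\norm{P_k^\perp\Lambda P_k}/\lambda^2$.

In a sweep, \eqref{eq:net} shows that the noise contributes at most $C\lambda^2\sqrt{r_G}$ to $P_k^\perp\Lambda P_k$. Since $P_k^\perp G=0$, the signal contributes $P_k^\perp L\hat M(G+L)^\top P_k$. Let $M$ be $\hat M$ with the true projectors in place of the $\hat P_j$. Replacing $\hat M$ by $M$ changes the signal term by at most $C\delta_*\lambda^2e$. If $k\ne1$, then $M$ contains the factor $P_1$, so $LM=0$. If $k=1$, then $L^\top P_1=0$ and $MG^\top=G^\top$. What remains in that case is
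\[
LG^\top=\sum_i\tL[i]\,\tilde U_2\tilde U_2^\top\,\tG[i]^\top ,
\]
which is the first block of $\Psi(\tilde P)$. For small $\delta_*$, \eqref{eq:bias} therefore gives $e_{\rm new}\le e/2+C\sqrt r$. After $t_2$ sweeps, $e\le C\sqrt r$. The second run treats $U_2$ in the same way. Since the ranks are bounded, the first bound in (b) follows.

It remains to bound the error of $\hat\tG$. The matrix $\hat U_2(\tilde U_2^\top\hat U_2)^{-1}\tilde U_2^\top$ has norm at most 2 and fixes $\hat U_2$. So it moves $U_2$ by at most $C\sqrt r$, and the error from $\tG$ is at most $C\lambda\sqrt r$. The contribution of $\tL$ is at most $2\norm{\tL'}_F\norm{\hat P_1P_1^\perp}\le C\lambda\sqrt r$. By \eqref{eq:net}, that of $\tE$ is at most $C\sigma\sqrt{s+d}$. Since $\sigma^2d\le\lambda^2r$, this proves (b). The failure probabilities sum to at most $\eta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

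We give two families of priors on instances, each indexed by the direction $U_1=u$. We use the following calculation. For the centered Gaussian laws with covariance $\sigma^2I+v\,uu^\top$, and also for those with covariance $\sigma^2I+v(I-uu^\top)$, the Kullback--Leibler divergence between $p$ independent draws at unit vectors $u$ and $u'$ equals
\begin{equation}\label{eq:kl}
\frac{1-\langle u,u'\rangle^2}{2\nu},\qquad \nu=\frac{\sigma^2(\sigma^2+v)}{pv^2}.
\end{equation}

Suppose that $u$ ranges over a sphere of dimension $j\ge1$, and that each prior gives probability at least $3/4$ to admissible instances. Take $h^2=c\min(1,j\nu)$. By a volume argument, the cap $\norm{u-e_1}\le h$ contains $16^j$ points whose mutual distances are at least a constant times $h$. For small $c$, their divergences \eqref{eq:kl} are at most $j\log2$. Fano's inequality shows that any estimator has squared error at least $c'\min(1,j\nu)$ with average probability at least $1/2$. Discarding the inadmissible instances leaves one for which this probability is at least $1/4$. In both families below, the projector $P$ for $u=e_1$ is a warm start for the whole cap, so providing it does not help.

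\paragraph{The term $r_G$.}
Let $\tL=0$ and $\tG=u\otimes e_1\otimes\cdots\otimes e_1\otimes\xi$, where $\xi\sim N(0,vI_s)$ and $v=400\lambda^2/s$. The Chernoff bound gives $\Pr(\norm\xi<\lambda)\le\sqrt{e/400}$. Markov's inequality gives $\Pr(\norm\xi>60\lambda)\le1/9$. By Proposition~\ref{prop:sep}(a), the instance is thus admissible with probability at least $3/4$. Formula \eqref{eq:kl} applies with $p=s$ and $j=I-1$, and $j\nu\asymp r_G$.

\paragraph{The term $l\,r_L$.}
Let $j=\min(l,\lfloor I/5\rfloor-1)\asymp l$ and $q=j+1$. Let $u$ be a unit vector in the first $q$ coordinates of $\mathbb R^I$. Let $\Pi$ project onto these coordinates, and put $\Pi_u=\Pi-uu^\top$. Consider the space of tuples $(\Xi_i)_{i\le m}$ of $I\times I$ matrices that are supported on the first $q$ rows and the last $I-q$ columns and satisfy $\sum_i\Xi_i=0$. It is isometric, row by row, to $\mathbb R^{q\times p}$ with $p=(m-1)(I-q)$. Draw $\Xi$ from this space with independent $N(0,v)$ coordinates, where $v=48\gamma^2/p$. Set
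\[
\tG[i]=\frac\lambda{\sqrt m}uu^\top,\qquad \tL[i]=\frac\lambda{\sqrt m}\Pi_u+\Pi_u\Xi_i .
\]
These components are orthogonal in modes 1 and 2. The local rank in mode 1 is at most $j$, and Assumption~\ref{a:signal} holds.

Every $E\in P^\perp\fA P$ has the form $\diag(xu^\top,yu^\top)$ with $x,y\perp u$. Since $\sum_i\Xi_i=0$, the cross terms vanish and
\[
\norm{T_XE}_F^2\ge\lambda^2\big(\norm{\Pi^\perp x}^2+\norm{\Pi^\perp y}^2+2\norm{\Pi(x-y)}^2\big)+\sum_i\norm{\Xi_i^\top\Pi x}^2 .
\]
We have $p\ge\max(4q,48)$. The smallest singular value of a standard Gaussian $q\times p$ matrix is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt p/4$. With probability at least $3/4$, the last sum is then at least $3\gamma^2\norm{\Pi x}^2$ for all $x$. Assumption~\ref{a:sep} follows, because $\gamma\le\lambda$ and $\norm{\Pi y}^2\le2\norm{\Pi(x-y)}^2+2\norm{\Pi x}^2$.

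The signal is $\tX[i]=\lambda m^{-1/2}\Pi+\Pi_u\Xi_i$, and its first term does not depend on $u$. So the data consist of $p$ independent vectors in $\mathbb R^q$ with covariance $\sigma^2I+v(I-uu^\top)$, together with an independent part whose law does not depend on $u$. Formula \eqref{eq:kl} applies with $\nu\asymp\sigma^2/\gamma^2+\sigma^4p/\gamma^4\asymp r_L$. The larger of the two lower bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:select}}

Theorem~\ref{thm:upper}(b) holds for all warm starts at once. So it suffices to show that the selected projector is a warm start. We take each of the events below to have failure probability a small multiple of $\eta$. By Theorem~\ref{thm:upper}(a) and \eqref{eq:pilot}, the list contains a projector $Q_0$ with $\norm{Q_0-P}_\tau\le\delta_*$. By Lemma~\ref{lem:rel}, the second copy has $\varepsilon\le\varepsilon_*$.

Condition on the list. Fix a member $Q$ and a source $n$, which has $m_n=s_nI_3\cdots I_K$ slices. Let $\mu$ and $z$ be the maps $x\mapsto(QX_ix)_{i\in n}$ and $x\mapsto(QZ_ix)_{i\in n}$ on the range of $Q$. Both the domain and the range of $\mu$ have dimension at most $g$. Gaussian tails and Bernstein's inequality give
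\[
|\langle\mu x,zx\rangle|\le C\sigma\norm{\mu x}\sqrt{\log(Nd)},\qquad
\big|\norm{zx}^2-\E\norm{zx}^2\big|\le C\sigma^2\sqrt{m_n}\log(Nd)
\]
for all unit $x$, simultaneously for all $Nd^C$ pairs $(Q,n)$. By \eqref{eq:source}, the quadratic form of the support statistic is then within $0.05(\norm{\mu x}^2+\lambda_0^2)$ of $\norm{\mu x}^2$.

We first show that $Q_0$ has enough supporters. Let $a_n^2=\sum_{i\in n}\norm{[X_i,Q_0]}_F^2$. Then $\sum_na_n^2\le\delta_*^2\theta N\lambda_0^2$. So $a_n\le\lambda_0/10$ for all but $100\delta_*^2\theta N\le\theta N/2$ sources. For these sources, the identity $Q_0X_ix=X_ix-[X_i,Q_0]x$ gives
\[
\norm{\mu x}\ge\lambda_0\norm{Px}-a_n\ge0.89\lambda_0 .
\]
Hence they support $Q_0$.

Now let $Q$ be the selected projector. Each of its supporters has $\sum_{i\in n}(QX_iQ)^2\succeq0.4\lambda_0^2Q$. With $\Pi_n$ as in Appendix~\ref{app:sep}, we have $\Pi_n[X_i,Q]Q=-\Pi_nQX_iQ$ for $i\in n$. The sum of the $\Pi_n$ over the supporters is at least $(\theta N/2)P^\perp$. Therefore
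\[
\norm{T_XQ}_F^2\ge0.2\,\theta N\lambda_0^2\tr(P^\perp Q)=0.1\gamma^2\norm{Q-P}_F^2 .
\]
On the other hand, $\langle Q,\hat HQ\rangle\le\langle Q_0,\hat HQ_0\rangle$ implies
\[
(1-\varepsilon_*)\big(\norm{T_XQ}_F^2+g\gamma^2\big)\le(1+\varepsilon_*)(\delta_*^2+g)\gamma^2 .
\]
Together these give $\norm{Q-P}_F^2\le30\delta_*^2+40g\varepsilon_*\le10^{-6}$. \qed

\section{Proof of Proposition~\ref{prop:hard}}

Positive one-in-three satisfiability is NP-complete \citep{schaefer1978}. After adding a variable $x_1$ to fix the sign, it asks for $x\in\{\pm1\}^q$ with $a^\top x=0$ for each clause vector $a=e_1+e_i+e_j+e_k$. Let $\mathcal S$ be the space of symmetric $q\times q$ matrices $M$ with constant diagonal and $Ma=0$ for every clause. Its rank-one elements are exactly the nonzero multiples of $xx^\top$ for solutions $x$.

If $\mathcal S=\{0\}$, there is no solution. Otherwise compute a rational basis $M_1,\ldots,M_{I_1}$ of $\mathcal S$, and put $M(u)=\sum_ju_jM_j$. Let $N=I_2=q$, and let row $j$ of $\tY_n$ be row $n$ of $M_j$. Then $u^\top\tY_n$ is row $n$ of $M(u)$.

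For unit vectors $u,v$, there is a decomposition $\tY_n=w_nuv^\top+\tL_n$ with $u^\top\tL_n=0$ for all $n$ if and only if $M(u)=wv^\top$. So decompositions with $\tG\ne0$ correspond, up to sign, to solutions $x$. They have $v=\pm x/\sqrt q$, and $|w_n|$ does not depend on $n$. Any vector within $1/(2\sqrt q)$ of $v$ has sign pattern $\pm x$, which can be checked in polynomial time. \qed

\section{Auxiliary Lemmas}\label{app:aux}

We keep the notation of Appendix~\ref{app:upper}. Put $F=T_XH^{-1/2}$, so that $\norm F\le1$. Matrices multiply tuples term by term. For any tuple $(W_i)$ of symmetric block off-diagonal matrices, $T_W^*M=\sum_i[W_i,M_i]$. The following inequality is the reason that our bounds are free of $\norm\tL_F$.

\begin{lemma}\label{lem:hardy}
Let $\{O_j\}$ be an orthonormal basis of $\fA$. For $B\in\fA$ and $Q\in\{I,P\}$, both $\sum_j\norm{B(FO_j)Q}_F^2$ and $\sum_j\norm{Q(FO_j)B}_F^2$ are at most $3\tr(Q)\norm B_\tau^2$.
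\end{lemma}

\begin{proof}
By (F3) it suffices to treat the first sum. Right multiplication by $Q$ is an orthogonal projection that commutes with $T_X$ and with left multiplications. Restrict all operators to its range, and let $\ell$ be left multiplication by $B$. The sum equals $\norm{\ell F}_F^2$.

Put $q=\tr Q$. The map $T_X\ell-\ell T_X$ sends $A$ to $([X_i,B]A)_i$, so its squared Frobenius norm is at most $q\norm{T_XB}_F^2$. The same bound holds for $\ell^*$, which is multiplication by $B^\top$. Thus the self-adjoint operator
$\mathbb T=\big(\begin{smallmatrix}0&T_X^*\\T_X&0\end{smallmatrix}\big)$
satisfies $\norm{[\mathbb T,\ell\oplus\ell]}_F^2\le2q\norm{T_XB}_F^2$.

The function $f(t)=t/\sqrt{t^2+\tau}$ is $\tau^{-1/2}$-Lipschitz. Comparing entries in an eigenbasis of $\mathbb T$ gives
\[
\norm{[f(\mathbb T),\ell\oplus\ell]}_F\le\tau^{-1/2}\norm{[\mathbb T,\ell\oplus\ell]}_F .
\]
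The lower left block of $f(\mathbb T)$ is $F$. Therefore
\[
\norm{\ell F}_F\le\norm{F\ell}_F+\norm{F\ell-\ell F}_F\le\sqrt q\,\norm B_F+\sqrt{2q/\tau}\,\norm{T_XB}_F\le\sqrt{3q}\,\norm B_\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
We have $\hat H-H=T_X^*T_Z+T_Z^*T_X+(T_Z^*T_Z-\E T_Z^*T_Z)$. Consider the Gaussian series $S=F^*T_ZH^{-1/2}$. Let $\norm A_F=1$ and $B=H^{-1/2}A$, so that $\norm B_\tau^2=1/\tau$. For any matrix $M$, the variable $\langle M,[Z_i,B]\rangle=\langle[M,B^\top],Z_i\rangle$ has variance at most $2\sigma^2\norm{[M,B^\top]}_F^2$. Lemma~\ref{lem:hardy} gives
\[
\E\norm{SA}_F^2\le2\sigma^2\sum_j\norm{[FO_j,B^\top]}_F^2\le24\sigma^2d/\tau .
\]
Since $\E Z_i^2\preceq\sigma^2dI$, we also have $\E\norm{S^*A}_F^2\le\tau^{-1}\E\norm{T_Z^*FA}_F^2\le4\sigma^2d/\tau$. By \eqref{eq:tropp}, $\E\norm S\le C\sigma\sqrt{d\log d/\tau}$.

The operator $T_Z^*T_Z$ is a sum of $m$ independent terms of norm at most $4\norm{Z_i}^2$, and $\E\norm{Z_i}^4\le C\sigma^4d^2$. Symmetrization and \eqref{eq:tropp} give
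\[
\E\norm{T_Z^*T_Z-\E T_Z^*T_Z}\le C\sigma^2d\sqrt{m\log d}.
\]
Since $H\succeq\tau$, this proves the bound for $\varepsilon$. Every moment bound used here also holds for $Z^0$, which gives the bound for $\varepsilon^0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Let $W_i=Z_i-Z_i^0$. These matrices are independent of $Z^0$. In a basis adapted to $P$ one checks that $\E W_i^2\preceq\sigma^2(gI+dP)$. So for a fixed symmetric or antisymmetric $M$,
\begin{equation}\label{eq:W}
\E\norm{[W_i,M]}_F^2\le4\sigma^2\big(g\norm M_F^2+d\norm{MP}_F^2\big).
\end{equation}
For any $M$, the variance of $\langle W_i,M\rangle$ is at most $2\sigma^2(\norm{MP}_F^2+\norm{PM}_F^2)$.

\emph{Step 1: comparison with $\hat R^0$.} Fix $A\in\fS$, and condition on a value of $Z^0$ with $\varepsilon^0\le1/2$. Put
\[
B=\hat R^0A,\qquad \omega=\sum_i\norm{Z_i^0}^2,\qquad \beta=g\norm B_\tau^2+d\norm{BP}_\tau^2 .
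\]
By (F1) and (F2), $\beta\le4(g\norm A_F^2+d\norm{AP}_F^2)$. We have $(\hat R-\hat R^0)A=-\hat H^{-1}(\hat H-\hat H^0)B$, where
\[
(\hat H-\hat H^0)B=T_X^*T_WB+T_W^*T_{X+Z^0}B+T_{Z^0}^*T_WB+(T_W^*T_W-\E T_W^*T_W)B .
\]
We bound the four terms in expectation over $W$.

For the first term,
\[
\E\norm{H^{-1/2}T_X^*T_WB}_F^2\le2\sigma^2\sum_j\big(\norm{[FO_j,B]P}_F^2+\norm{P[FO_j,B]}_F^2\big)\le C\sigma^2\beta .
\]
Here we applied Lemma~\ref{lem:hardy} to $(FO_j)BP$ with $Q=I$, to $B(FO_j)P$ with $Q=P$, and to the two transposed expressions.

For the second term, the matrices $M_i=[X_i+Z_i^0,B]$ are antisymmetric, and $M_iP=[X_i+Z_i^0,BP]$. So \eqref{eq:W} bounds its expected squared norm by $C\sigma^2(\tau+\omega)\beta$.

For the third term, independence and \eqref{eq:W} give the bound $C\sigma^2\omega\beta$.

The fourth term is a sum of $m$ independent centered matrices. Its expected squared norm is at most
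\[
4m\,\E\big[\norm{W_1}^2\norm{[W_1,B]}_F^2\big]\le C\sigma^4md\,\beta .
\]
This uses the Cauchy--Schwarz inequality, \eqref{eq:W}, and $\E\norm\xi^4\le3(\E\norm\xi^2)^2$ for centered Gaussian vectors.

If $\varepsilon\le1/2$, then $\norm{\hat H^{-1}D}_F\le2\tau^{-1/2}\norm{H^{-1/2}D}_F\le2\tau^{-1}\norm D_F$ for all $D$. We use the first of these bounds for the first term and the second for the others. Averaging over $Z^0$ with $\E\omega\le C\sigma^2md$ gives
\begin{equation}\label{eq:loo}
\E\big[\mathbf 1_{\bar\varepsilon\le1/2}\norm{(\hat R-\hat R^0)A}_F^2\big]\le C\zeta^2\big(g\norm A_F^2+d\norm{AP}_F^2\big).
\end{equation}

\emph{Step 2: summation.} Let $A_j$ be the images under $\Phi$ of an orthonormal basis of $\fS$. The hypotheses give
\[
\sum_j\norm{A_j}_F^2\le dv^2,\qquad \sum_j\norm{A_jP}_F^2\le gv^2,\qquad \sum_j\norm{PA_jP}_F^2\le4g^2 .
\]
The last bound holds because $A\mapsto P(\Phi A)P$ has norm at most 2 and rank at most $g^2$. Now $\tr P\Sigma(\hat R\Phi)=\sum_j\norm{(\hat RA_j)P}_F^2$, and by (F1),
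\[
(\hat RA_j)P=\hat R^0(PA_jP)+\hat R^0(P^\perp A_jP)+\big((\hat R-\hat R^0)A_j\big)P .
\]
If $\varepsilon^0\le1/2$, then $\hat H^0\succeq H/2$. So $\norm{\hat R^0}\le2$, and by (F3) the norm of $\hat R^0$ on the invariant subspace $P^\perp\fA P$ is at most $2\tau/\gamma^2$. Summed over $j$, the squared norms of the first two terms are therefore at most $16g^2$ and $4gv^2\tau^2/\gamma^4$. By \eqref{eq:loo}, the third contributes at most $C\zeta^2gdv^2$ in expectation. Jensen's inequality completes the proof.
\end{proof}

\end{document}
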